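# Quadratic Discriminant Analysis under an Arbitrary Linear Structure: The Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Qin and Zhu (2019) made quadratic discriminant analysis feasible in high dimensions by pooling each covariance matrix into two numbers, and asked which richer structures could be used. We show that every linear structure can. Suppose the precision matrices of two $p$-variate normal classes lie in a known linear space of dimension $d$, and let $\rho$ be Fisher's criterion for the best quadratic function with that structure. We construct a rule, free of tuning parameters, whose error tends to zero whenever $\rho\to\infty$ and
$$n\gg \sqrt d+\frac{d+p}{\rho^2}.$$
No sparsity, eigenvalue bound or further property of the structure is assumed. For all $p$, $d$ and large $\rho$, there is a structure on which this order cannot be improved. The same construction gives a two-sample test that detects total variation distance $\varepsilon$ from $O(\sqrt{d+p}/\varepsilon^2)$ observations. The main step is to identify pooling with conditioning on a sufficient statistic, and to prove that it recovers the geometry of all $d+p$ features from $O(\sqrt d)$ observations.

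## 1. Introduction

An observation $x\in\mathbb R^p$ is drawn from $P_1=N(\mu_1,\Sigma_1)$ or $P_2=N(\mu_2,\Sigma_2)$, each with probability $1/2$. Its class is to be decided from $n$ labelled observations per class. The Bayes rule thresholds a quadratic function with matrix $\Sigma_1^{-1}-\Sigma_2^{-1}$. When $n$ is small relative to $p$, learning such a function requires some structure.

By a *linear structure* we mean a space $L$ of symmetric $p\times p$ matrices that contains a positive definite matrix. The corresponding model, which goes back to Anderson (1970), is $\Sigma_1^{-1},\Sigma_2^{-1}\in L$. Examples include compound symmetry and its block versions, diagonal, banded and Toeplitz precision matrices, and graphical models with a known graph. We write $d=\dim L$ and $D=d+p$.

### 1.1 Linear discriminant analysis

Suppose the classes have a common, known covariance matrix and squared Mahalanobis distance $r$. Accurate classification then takes of order $p/r^2$ observations. This is far fewer than the $p/r$ needed to estimate the mean difference with small relative error. Results of this type appear in Fan and Fan (2008) and Minsker, Ndaoud and Shen (2021). Gerber and Polyanskiy (2022) study the gap between classifying and estimating in several other models.

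The gain depends on knowing the right inner product. With an unknown covariance matrix, Fisher's rule can be no better than guessing, and the guarantee for its diagonal version deteriorates with the condition number (Bickel and Levina, 2004).

### 1.2 Quadratic discriminant analysis

Most theory for quadratic discriminant analysis (QDA) relies on sparsity; see Li and Shao (2015), Fan et al. (2015), and the minimax results of Cai and Zhang (2021). Aoshima and Yata (2015) treat non-sparse settings by substituting simple matrices for the $\Sigma_i$.

Wu, Qin and Zhu (2019) average the diagonal entries and the off-diagonal entries of each sample covariance matrix. Their ppQDA rule corresponds to $L=\operatorname{span}\{I,\mathbf 1\mathbf 1'\}$, so $d=2$. It is designed for many weak signals, and its consistency needs neither bounded eigenvalues nor a relation between $p$ and $n$. They close by asking for structures that retain more information and remain easy to learn. That is the question studied here.

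### 1.3 Handling ill-conditioned covariance matrices

General guarantees that ignore conditioning require $n$ of order $D$. This is the case for empirical risk minimization over quadratic functions, and for learning a graphical model in total variation (Devroye, Mehrabian and Reddad, 2020). Misra, Vuffray and Lokhov (2020) and Kelner et al. (2020) remove condition numbers from a different problem, the recovery of a sparse graph.

The order $\sqrt d$ is familiar from the rank bound of Barvinok (1995) and Pataki (1998). Related dimension counts govern the existence of the maximum likelihood estimator in generic linear structures (Bernstein, Gortler and Theran, 2023). Those results are algebraic and do not bound a statistical error.

### 1.4 Outline and summary of this paper

Section 2 defines pooling for an arbitrary linear structure, builds a quadratic rule on it, and bounds its error with an absolute constant. Section 3 gives a matching lower bound on the sample size. Together they show that the inverse-square law of Section 1.1 extends to every linear structure with the covariance matrices unknown, and that the worst-case price is an additive $\sqrt d$. Section 4 treats two-sample testing. Section 5 discusses the scope of the results, and Section 6 concludes. All proofs are in the Supplementary Materials below.

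## 2. QDA by pooling over a linear structure

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

### 2.1 Some basic conditions

The only model assumption is the following.

**(C.1)** The observations are independent, class $i$ has law $N(\mu_i,\Sigma_i)$, and $\Sigma_i^{-1}\in L$ for $i=1,2$. The space $L$ is known, and all parameters are unknown.

Let $\mathcal F$ be the space of functions $x'Bx+b'x+a$ with $B\in L$, taken modulo constants. It has dimension $D$. We measure separation by Fisher's criterion
$$\rho=\max_{f\in\mathcal F\setminus\{0\}}\frac{(\mathbb E_1f-\mathbb E_2f)^2}{\operatorname{Var}_1f+\operatorname{Var}_2f}.\tag{2.1}$$
Up to normalization, this is the Rayleigh quotient of Fan et al. (2015), maximized over $\mathcal F$.

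Fix a basis $\phi=(\phi_1,\dots,\phi_D)'$ of $\mathcal F$, and put
$$\delta=\mathbb E_1\phi-\mathbb E_2\phi,\qquad \Gamma_i=\operatorname{Cov}_i(\phi),\qquad \Gamma=\Gamma_1+\Gamma_2 .$$
Then $\rho=\delta'\Gamma^{-1}\delta$. The unknown inner product is thus $\Gamma^{-1}$, a $D\times D$ matrix, and we must learn it from far fewer than $D$ observations.

### 2.2 Main method

Take a block $y_1,\dots,y_{2k}$ of observations from one class. Under (C.1), the statistic $T=\sum_l\phi(y_l)$ is sufficient. Conditional expectations given $T$ therefore do not involve the parameters.

For compound symmetry, the pooled matrix of Wu, Qin and Zhu is an unbiased function of the complete sufficient statistic $T$. Hence it equals $\mathbb E(\widehat\Sigma\mid T)$, where $\widehat\Sigma$ is the sample covariance matrix. We take this as the general meaning of pooling and apply it to the features:
$$\widetilde\Gamma=\mathbb E\Big[\frac1{2k-1}\sum_{l=1}^{2k}\big(\phi(y_l)-\bar\phi\big)\big(\phi(y_l)-\bar\phi\big)'\;\Big|\;T\Big].\tag{2.2}$$
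This is the Rao–Blackwell estimator. It averages over all samples that share the observed value of $T$, as in co-sufficient sampling (see Barber and Janson, 2022).

Let $k=\lfloor n/10\rfloor$, and form five disjoint blocks of size $2k$ in each class. (If $n<10$, guess.) The rule has four steps.

1. Compute (2.2) on blocks 1 and 2 of each class, obtaining $\widetilde\Gamma_{ib}$ for $i,b\in\{1,2\}$. Put $\bar\Gamma=\frac12\sum_{i,b}\widetilde\Gamma_{ib}$ and $M=\bar\Gamma^{-1}$. If $\bar\Gamma$ is singular, put $M=0$.

2. Pair the two classes' observations in block 3, and put $\xi_l=\phi(y_{1l})-\phi(y_{2l})$. Let $\hat\nu$ be the average of $\phi$ over block 4 of both classes. Define
$$\psi(x)=\big(\xi_l'M(\phi(x)-\hat\nu)\big)_{l\le 2k}\in\mathbb R^{2k}.$$

3. Draw independent fair signs $s_1,\dots,s_{2k}$. Let $x_l$ be the $l$th observation in block 5 of class 1 if $s_l=1$, and of class 2 otherwise. Starting from $\alpha_1=0$, set
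$$\alpha_{l+1}=\alpha_l+s_l\psi(x_l)\,1\{s_l\alpha_l'\psi(x_l)\le0\}.$$

4. Draw $l$ uniformly from $\{1,\dots,2k\}$. Assign $x$ to class 1 if $\alpha_l'\psi(x)>0$, and to class 2 otherwise.

The result is a quadratic rule, and it does not depend on the choice of $\phi$. Step 2 uses training points as landmarks, as in Balcan, Blum and Srebro (2008). Steps 3 and 4 are the perceptron with random stopping (see Freund and Schapire, 1999). Let $\operatorname{err}$ denote the misclassification probability, averaged over the training data and the randomization.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $p$, every linear structure $L$, and every pair of distinct classes satisfying (C.1), the rule above has*
$$\operatorname{err}\le C\Big(\frac{\sqrt d}{n}+\frac1\rho+\frac{d+p}{n\rho^2}\Big)^{1/8}.$$

**Remark 1.** The classical Kullback–Leibler error for fitting $D$ parameters is of order $D/n$. Theorem 1 allows $D/n$ to be almost as large as $\rho^2$, and thus much larger than the separation itself. For example, take a known graph with $O(p)$ edges and $\rho\asymp p^{1/4}$. Then $n\gg p^{1/2}$ suffices, whereas $D/n\ll\rho$ requires $n\gg p^{3/4}$, and the general guarantees of Section 1.3 require $n\gg p$.

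**Remark 2.** Suppose both covariance matrices are compound symmetric, with bounded eigenvalues $\sigma_1^2<\sigma_2^2$ on $\mathbf 1^\perp$ that differ by a fixed amount. Let $P$ project onto $\mathbf 1^\perp$. Taking $f(x)=|P(x-\mu_1)|^2$ in (2.1) shows that $\rho$ is at least of order $p$. Theorem 1 then gives consistency as $n,p\to\infty$ at any relative rates, as Wu, Qin and Zhu found for ppQDA. For a general structure with $\rho\asymp p\to\infty$, the requirement is simply $n\gg\sqrt d$.

Theorem 1 rests on the following property of pooling.

**Theorem 2.** *Let $y_1,\dots,y_{2k}$ be independent $N(\mu,\Sigma)$ vectors with $\Sigma^{-1}\in L$, and let $\Gamma_0=\operatorname{Cov}\phi(y_1)$. There are absolute constants $C_0,C$ such that the following holds if $k\ge C_0\sqrt d$. The matrix $\widetilde\Gamma$ is invertible on a $T$-measurable event $\Omega_0$ of probability at least $1-C/k$, and*
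$$\Big\|\Gamma_0^{1/2}\,\mathbb E\big[1_{\Omega_0}\widetilde\Gamma^{-1}\big]\,\Gamma_0^{1/2}\Big\|_F^2\le CD .$$

**Remark 3.** If $\widetilde\Gamma$ were replaced by the true $\Gamma_0$ and the indicator dropped, the left side would equal $D$. Before conditioning, the matrix in (2.2) has rank below $2k$, which may be of order $\sqrt d$. Conditioning raises the rank to $D$ and gives an inverse of the correct Frobenius size, while keeping $\mathbb E\widetilde\Gamma=\Gamma_0$.

### 2.3 Special case: many weak signals

Let $J=\mathrm{KL}(P_1\|P_2)+\mathrm{KL}(P_2\|P_1)$. For equal means, $2J$ is the measure $\varphi(\Sigma_1,\Sigma_2)$ of Wu, Qin and Zhu (2019, Section 5). The next condition says that no single direction has an extreme variance ratio.

**(C.2)** $\kappa^{-1}\Sigma_1\preceq\Sigma_2\preceq\kappa\Sigma_1$.

It compares the classes with each other. Each $\Sigma_i$ may still be arbitrarily ill-conditioned.

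**Corollary 1.** *Under (C.1) and (C.2), $\rho\ge J/(2\kappa)$. Consequently, if $\kappa$ is bounded, the Bayes error tends to zero, and $n\gg\sqrt d+(d+p)/J^2$, then $\operatorname{err}\to0$.*

## 3. Optimality of the sample size

Let $\Theta(L,r)$ be the set of pairs of classes that satisfy (C.1) and $\rho\ge r$.

**Theorem 3.** *There is an absolute $c>0$ with the following property. For every $p$ and every $1\le d\le p(p+1)/2$, there is a linear structure $L$ of dimension $d$ such that, whenever $r\ge1$ and*
$$1\le n\le c\Big(\sqrt d+\frac{d+p}{r^2}\Big),$$
*every classification rule has error at least $1/4$ at some point of $\Theta(L,r)$.*

Let $n^*(L,r,\varepsilon)$ be the least $n\ge1$ for which some rule has error at most $\varepsilon$ throughout $\Theta(L,r)$. Theorems 1 and 3 determine its worst-case order.

**Corollary 2.** *Fix $0<\varepsilon<1/4$. For all $p$, all $1\le d\le p(p+1)/2$ and all $r\ge r_0(\varepsilon)$,*
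$$\max_{\dim L=d}\;n^*(L,r,\varepsilon)\asymp\sqrt d+\frac{d+p}{r^2},$$
*with constants depending only on $\varepsilon$.*

**Remark 4.** The term $\sqrt d$ does not decrease with $r$. Below it, the unknown covariance matrix can hide an arbitrarily large separation.

**Remark 5.** The pairs used to prove Theorem 3 satisfy (C.2) with $\kappa=4$, and have $J\ge r$. For fixed $\kappa\ge4$, Corollary 2 therefore also holds for the class defined by (C.1), (C.2) and $J\ge r$, with constants depending on $\varepsilon$ and $\kappa$.

## 4. Extension to two-sample testing

Bai and Saranadasa (1996), Chen and Qin (2010) and Li and Chen (2012) avoid inverting a sample covariance matrix by using Euclidean or Frobenius distances. The power of their tests consequently depends on the spectrum. Pooling removes this dependence.

Let $\bar\xi_3$ and $\bar\xi_4$ be the differences between the class averages of $\phi$ in blocks 3 and 4.

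**Theorem 4.** *Assume (C.1) and let $0<\varepsilon\le1$. Consider testing $P_1=P_2$ against $\mathrm{TV}(P_1,P_2)\ge\varepsilon$. The test that rejects when $\bar\xi_3'M\bar\xi_4>\varepsilon^2/20$ has both error probabilities at most $C\sqrt{d+p}/(n\varepsilon^2)$.*

Two Gaussian graphical models on a known graph with $e$ edges can thus be compared using $O(\sqrt{p+e}/\varepsilon^2)$ observations, whatever their parameters. Without structure the bound is $O(p/\varepsilon^2)$, the order already needed when one covariance matrix is known (Cai and Ma, 2013).

## 5. Discussion

The results concern sample size, and the exponent $1/8$ in Theorem 1 has not been optimized. Corollary 2 is a worst-case statement over structures of a given dimension. A particular structure may need fewer observations.

Three limitations remain. First, (2.2) is an integral over a level set of $T$. It is a well-defined statistic for every $L$, but we do not prove that it can be evaluated in polynomial time in general. Second, (C.1) is assumed exactly, because it is what makes $T$ sufficient. Wu, Qin and Zhu allow some departure from compound symmetry, and that part of their theorem is not contained in ours. Third, without (C.2), a single extreme variance ratio can make the Bayes error small while $\rho$ stays bounded. Theorem 1 does not address that case.

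## 6. Conclusion

Pooling, understood as conditioning on the sufficient statistic, is available for every linear structure on the precision matrix. It learns the geometry of the problem from $O(\sqrt d)$ observations, uniformly over the dimension and the spectrum. A further $O((d+p)/\rho^2)$ observations suffice for classification, and neither term can be reduced in general. It would be of interest to find a computationally efficient substitute for (2.2), and one that tolerates misspecification.

## Supplementary Materials

Section S1 lists the standard tools and outlines the argument. Sections S2 and S3 prove Theorem 2. Section S4 proves Theorem 1, Corollary 1 and Theorem 4. Section S5 proves Theorem 3.

### S1. Tools and outline of the proofs

Let $Y=(Y_\alpha)$ be a standard normal vector, and put $\partial_\alpha^*=Y_\alpha-\partial_\alpha$. For a vector- or matrix-valued function $w$, let $|\nabla w|^2$ be the sum of the squares of all first partial derivatives of all its entries. For (F1)–(F3), see Nualart (2006, Chapter 1). For (F4), see Stein (1993, Chapter VII).

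**(F1)** A polynomial $f$ of degree at most two in $Y$ satisfies $\|f\|_4\le3\|f\|_2$. Hence the sample covariance of two such polynomials $f,g$, computed from $j\ge2$ independent copies, has variance at most $C\operatorname{Var}(f)\operatorname{Var}(g)/j$.

**(F2)** Let $w$ be a locally Lipschitz vector field such that $w$ and $\nabla w$ grow at most polynomially. Put $\nabla^*w=\sum_\alpha\partial_\alpha^*w_\alpha$. Then $\mathbb E[\zeta\,\nabla^*w]=\mathbb E\langle\nabla\zeta,w\rangle$ for scalar functions $\zeta$ with the same regularity, and
$$\mathbb E(\nabla^*w)^2=\mathbb E|w|^2+\sum_{\alpha,\beta}\mathbb E[\partial_\beta w_\alpha\,\partial_\alpha w_\beta]\le\mathbb E|w|^2+\mathbb E|\nabla w|^2 .$$

**(F3)** A vector-valued polynomial $f$ of degree at most $j$ satisfies $\mathbb E|\nabla f|^2\le j\,\mathbb E|f|^2$. If $Y$ takes values in $\mathcal H$, the $\mathcal H$-valued $j$th Wiener chaos is isometric to $\mathcal H\otimes\operatorname{Sym}^j\mathcal H$. Denote the isometry by $F\mapsto\hat F$. For any operator $\Psi$ on $\mathcal H\otimes\mathcal H$,
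$$\mathbb E\langle\nabla F,\Psi\nabla F\rangle=\sum_{s=1}^j\langle\hat F,\Psi_{0s}\hat F\rangle .$$
Here $\nabla F=\sum_\alpha\partial_\alpha F\otimes e_\alpha$, and $\Psi_{0s}$ acts on factors $0$ and $s$ of $\mathcal H^{\otimes(j+1)}$.

**(F4)** (Cotlar–Stein.) Self-adjoint operators $\Psi_s$ satisfy $\|\sum_s\Psi_s\|\le\max_s\sum_{u}\|\Psi_s\Psi_u\|^{1/2}$.

To prove Theorem 2 we show that the sample can move freely while $T$ stays fixed. We construct a vector field that shifts the feature sum of one half-sample in a prescribed direction and shifts that of the other half in the opposite direction. A conditional Cramér–Rao inequality then bounds $\widetilde\Gamma^{-1}$ by the cost of this field. This is the integration by parts of Malliavin calculus; Bubeck and Ganguly (2018) use a related variational bound on Fisher information in their study of Wishart matrices.

The cost is controlled by $\sum_iB_i^2$, for an orthonormal basis $(B_i)$ of $L$. This matrix can have norm of order $d$, which is too large. Lemma 2 confines the difficulty to fewer than $\sqrt d$ coordinates, and we move those separately, in a triangular order.

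### S2. A uniform estimate for Gaussian matrices

**Lemma 1.** *Let $A_1,\dots,A_d$ be symmetric $p\times p$ matrices, and write $A(t)=\sum_it_iA_i$. Suppose that $\|A(t)\|_F\le|t|$ for all $t$, and that $\sum_iA_i^2\preceq vI$ with $v=4\sqrt d$. Let $k\ge C_0\sqrt d$, and let $Z$ be a standard normal $p\times\ell$ matrix with $\ell\le k$. With probability at least $1-C/k$,*
$$\big|\,\|A(t)Z\|_F^2-\ell\|A(t)\|_F^2\,\big|\le\frac{k}{128}|t|^2\qquad\text{for all }t.$$

The point is that no factor $\log d$ appears, as in the inequalities of Bandeira, Boedihardjo and van Handel (2023). The proof splits a Gaussian matrix into creation and annihilation parts. Bandeira et al. (2026) develop this approach to matrix concentration in general.

*Proof.* Let $\mathcal H=\mathbb R^{p\times\ell}$, and define $X:\mathbb R^d\to\mathcal H$ by $Xt=A(t)Z$. Then $X=\sum_\alpha Z_\alpha M_\alpha$, where $M_{(a,l)}t=A(t)e_ae_l'$. We must bound $G=X'X-\mathbb EX'X$. Note that $\mathbb EX'X=\sum_\alpha M_\alpha'M_\alpha\preceq kI$.

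On $\mathbb R^d$-valued polynomials in $Z$, multiplication by $X$ equals $X_++X_-$, where
$$X_+=\sum_\alpha M_\alpha\partial_\alpha^*,\qquad X_-=\sum_\alpha M_\alpha\partial_\alpha .$$
Let $f$ be such a polynomial, of degree at most $j$.

*The operator $X_+$.* For any vectors $t_\alpha\in\mathbb R^d$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{\alpha,\beta}\langle M_\alpha t_\beta,M_\beta t_\alpha\rangle\Big|=\Big|\sum_{l,a,b}\langle A(t_{bl})e_a,A(t_{al})e_b\rangle\Big|\le\sum_\beta\|A(t_\beta)\|_F^2\le\sum_\beta|t_\beta|^2 .$$
Take $t_\alpha=\partial_\alpha f$. By (F2) and (F3),
$$\big|\,\|X_+f\|_2^2-\mathbb E\langle f,(\mathbb EX'X)f\rangle\big|\le j\|f\|_2^2 .\tag{S.1}$$

*The operator $X_-$.* Its adjoint is $X_-^*F=\sum_\alpha\partial_\alpha^*M_\alpha'F$, for $\mathcal H$-valued $F$. Let $\bar A_i$ denote left multiplication by $A_i$ on $\mathcal H$. Since $M_\alpha'F=(\langle e_\alpha,\bar A_iF\rangle)_i$, (F2) gives
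$$\|X_-^*F\|_2^2=\sum_i\|\bar A_iF\|_2^2+\mathbb E\langle\nabla F,\Psi\nabla F\rangle,\qquad \Psi(a\otimes b)=\sum_i\bar A_ib\otimes\bar A_ia .$$
The first term is at most $v\|F\|_2^2$.

The operator $\Psi$ is the product of two commuting self-adjoint operators: the flip $a\otimes b\mapsto b\otimes a$, and $\Phi=\sum_i\bar A_i\otimes\bar A_i$. Since $\pm\Phi\preceq\frac12\sum_i(\bar A_i^2\otimes I+I\otimes\bar A_i^2)$, we have $\|\Psi\|\le v$. For $s\ne u$, removing the two flips and all identity factors gives
$$\|\Psi_{0s}\Psi_{0u}\|=\|\Phi_{0s}\Phi_{0u}\|=\Big\|\sum_{i,i'}A_iA_{i'}\otimes A_i\otimes A_{i'}\Big\| .\tag{S.2}$$

To bound this, define $\Lambda:\mathbb R^p\to(\mathbb R^p)^{\otimes3}$ by $\Lambda x=\sum_i\operatorname{vec}(A_i)\otimes A_ix$. The Gram matrix of the $A_i$ is at most $I$, so $|\Lambda x|^2\le\sum_i|A_ix|^2\le v|x|^2$. The entry of the last operator in (S.2) in row $(a_0,a_1,a_2)$ and column $(b_0,b_1,b_2)$ is
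$$\sum_z\Lambda_{(a_0,z,a_1),\,b_1}\;\Lambda_{(b_0,z,b_2),\,a_2}.$$
That operator is therefore $(I\otimes I\otimes\Lambda)'\,\Pi\,(I\otimes\Lambda\otimes I)$, where $\Pi$ permutes five tensor factors. Its norm is at most $v$.

By (F4), $\|\sum_{s\le j}\Psi_{0s}\|\le v+j\sqrt v$. The operator $X_-^*$ maps distinct chaoses into distinct chaoses. By (F3), its norm on polynomials of degree at most $j$ is thus at most $\beta_j=(2v+j\sqrt v)^{1/2}$. By duality,
$$\|X_-f\|_2\le\beta_j\|f\|_2 .\tag{S.3}$$

*Moments.* By (S.1) and (S.3), the symmetric bilinear form $\mathbb E\langle g,Gf\rangle$ has norm at most $j+2\beta_j\sqrt{k+j}+\beta_j^2$ on polynomials of degree at most $j$. For $j=2q$, this is at most
$$\theta=C\big(\sqrt{k(v+q^2)}+v+q^2\big).$$
Taking $g=Gf$ gives $\|Gf\|_2\le\theta\|f\|_2$ whenever $\deg f\le2q-2$. Hence
$$\mathbb E\operatorname{tr}G^{2q}=\sum_i\|G^qe_i\|_2^2\le d\,\theta^{2q}.$$
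Choose $q=\lfloor c\sqrt k\rfloor$ with $c$ small, and then $C_0$ large, so that $q\ge1$ and $\theta\le k/(128e)$. Markov's inequality gives $\mathbb P(\|G\|>k/128)\le de^{-2q}\le k^2e^{-2q}\le C/k$. ∎

### S3. Proof of Theorem 2

An affine change of the observations replaces $L$ by another structure of dimension $d$. The assertion is unaffected by an affine change of $\phi$. We may therefore assume that $\mu=0$ and $\Sigma=I$.

#### Step 1. Exceptional coordinates

For a space $L'$ of symmetric matrices with Frobenius-orthonormal basis $(B_i)$, put $R(L')=\sum_iB_i^2$. This matrix does not depend on the basis, has trace $\dim L'$, and increases with $L'$. For a subspace $V\subset\mathbb R^p$, let $\operatorname{Sym}(V)$ be the space of symmetric matrices with range in $V$.

**Lemma 2.** *There is a subspace $V$ of dimension $m<\sqrt d$ such that $L^+=L+\operatorname{Sym}(V)$ satisfies $u'R(L^+)u\le3\sqrt d$ for all unit vectors $u\perp V$.*

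*Proof.* Start from $V=\{0\}$. As long as some unit vector $u\perp V$ violates the inequality, add it to $V$. Each addition increases the trace of $R(L+\operatorname{Sym}(V))$ over $V$ by more than $3\sqrt d$. After $j\ge1$ additions we therefore have
$$3j\sqrt d<\dim(L+\operatorname{Sym}(V))\le d+j^2 .$$
This fails for $j=\lceil\sqrt d\rceil$, which lies in $[\sqrt d,2\sqrt d]$. So the process stops earlier. ∎

Choose orthonormal coordinates in which $V$ is spanned by the first $m$ axes and the $V$-block of $R(L^+)$ is $\operatorname{diag}(r_1,\dots,r_m)$, with $r_1\ge\dots\ge r_m$. Then $\sum_jr_j\le\dim L^+\le2d$.

Write an observation as $(y^V,z)$, and put $h=(1,y^V)$, with coordinates indexed by $0,\dots,m$. Let $\mathcal F^+\supset\mathcal F$ be the function space associated with $L^+$. Its elements are
$$g=z'Az+2z'Nh+h'Eh .$$
Here $E$ is any symmetric matrix with $E_{00}=0$, and column $0$ of $N$ is arbitrary. The matrix $A$ and the other columns of $N$ are the blocks of an element of $L^0$, the orthogonal complement of $\operatorname{Sym}(V)$ in $L^+$. Note that $\dim L^0\le d$. We give $\mathcal F^+$ the Euclidean norm
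$$|g|^2=\tfrac12\operatorname{Var}g=\|A\|_F^2+2\|N\|_F^2+\|E\|_F^2 .$$

Let $(A_i,N_i)$ be the orthonormal basis of the subspace $\{E=0\}$ formed by an orthonormal basis of $L^0$ and the pairs $(0,e_ae_0'/\sqrt2)$. We write $g=(t,E)$ when $A=A(t)=\sum t_iA_i$ and $N=N(t)=\sum t_iN_i$. By Lemma 2,
$$\sum_i(A_i^2+N_iN_i')\preceq(3\sqrt d+\tfrac12)I\preceq vI,\qquad v=4\sqrt d .\tag{S.4}$$
Also, the block of $\sum_iN_i'N_i$ on the indices $1,\dots,m$ is at most $\operatorname{diag}(r_j)$.

Let $E_-$ be the lower triangular matrix with $E_-+E_-'=E$. Its row $0$ vanishes, so
$$\sum_i\|N_iE_-\|_F^2\le\tau(g):=\sum_{j=1}^mr_j\sum_{l=0}^jE_{jl}^2 .\tag{S.5}$$
In orthonormal coordinates, the quadratic form $\tau$ is diagonal. For each $j$ it has $j+1$ entries of size at most $r_j$. Since $jr_j\le2d$,
$$\|\tau\|_F^2\le\sum_j(j+1)r_j^2\le8d^2 .\tag{S.6}$$

#### Step 2. A nondegenerate gradient

Consider a half-sample of size $k$. Collect its vectors $h$ and $z$ as the columns of matrices $H$ and $Z$. The underlying standard normal variables are the entries of $Z$ and of rows $1,\dots,m$ of $H$. Define the linear map
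$$Xt=A(t)Z+N(t)H .$$
We claim that, with probability at least $1-C/k$,
$$HH'\succeq\tfrac k4I\qquad\text{and}\qquad X'X\succeq\tfrac k{32}I .\tag{S.7}$$

For $C_0$ large we have $m+1\le k/128$. The first bound fails with probability at most $Ce^{-ck}$, by the usual bounds for the sample mean and second-moment matrix of $k$ standard normal vectors in $\mathbb R^m$.

Condition on an $H$ that satisfies it. Let the columns of $O_1$ and $O_2$ be orthonormal bases of the row space of $H$ and of its complement. Then $Z_1=ZO_1$ and $Z_2=ZO_2$ are standard normal matrices, and
$$\|Xt\|_F^2=\|A(t)Z_1+N(t)HO_1\|_F^2+\|A(t)Z_2\|_F^2 .$$
At most $d$ of the $A_i$ are nonzero, so Lemma 1 applies to $Z_1$ and $Z_2$. With probability at least $1-C/k$, for all $t$,
$$\|A(t)Z_1\|_F^2\le\tfrac k{64}|t|^2,\qquad\|A(t)Z_2\|_F^2\ge\tfrac k2\|A(t)\|_F^2-\tfrac k{64}|t|^2 .$$
Using $|a+b|^2\ge\frac12|b|^2-|a|^2$, we obtain
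$$\|Xt\|_F^2\ge\tfrac k8\|N(t)\|_F^2+\tfrac k2\|A(t)\|_F^2-\tfrac k{32}|t|^2\ge\tfrac k{32}|t|^2 .$$
This proves (S.7).

Let $\omega$ equal $0$ on $[0,1/12]$, equal $1$ on $[1/6,\infty)$, and be linear in between. With $s_{\min}$ denoting the least singular value, put
$$\chi=\omega\big(s_{\min}(H)/\sqrt k\big)\,\omega\big(s_{\min}(X)/\sqrt k\big).$$
Both singular values are $1$-Lipschitz functions of the data. Thus $|\nabla\chi|\le C$, and $\mathbb P(\chi<1)\le C/k$ by (S.7).

#### Step 3. The vector field

Fix $g=(t,E)\in\mathcal F^+$. On the support of $\chi$, put $H^\dagger=(HH')^{-1}H$ and $X^\dagger=X(X'X)^{-1}$, and define
$$U=E_-H^\dagger,\qquad b_i=\tfrac12t_i-\langle Z,N_iU\rangle,\qquad W=X^\dagger b .$$
Let $u_g$ be the vector field that moves $H$ with velocity $U$ and $Z$ with velocity $W$. It is linear in $g$, and it leaves the constant row of $H$ fixed.

For $f\in\mathcal F^+$, let $T_f$ be the sum of $f$ over the half-sample. The derivative of $HH'$ along $u_g$ is $UH'+HU'=E$. The derivative of $\langle A_i,ZZ'\rangle+2\langle N_i,ZH'\rangle$ is $2(X'W)_i+2\langle Z,N_iU\rangle=t_i$. Hence
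$$\langle\nabla T_f,u_g\rangle=\langle f,g\rangle\qquad\text{for all }f,g\in\mathcal F^+.\tag{S.8}$$

We next show that
$$\mathbb E\big(\nabla^*(\chi u_g)\big)^2\le\frac Ck\Big(|g|^2+\frac{\tau(g)}k\Big).\tag{S.9}$$
The field $\chi u_g$, extended by zero, has the regularity required in (F2). It therefore suffices to bound the expectation of $|u_g|^2+|\nabla u_g|^2$ on the support of $\chi$. There, $\|H^\dagger\|$ and $\|X^\dagger\|$ are at most $12/\sqrt k$.

*The component $U$.* If $P_H$ is the projection onto the row space of $H$, then
$$\partial H^\dagger=(HH')^{-1}(\partial H)(I-P_H)-H^\dagger(\partial H)'H^\dagger .$$
Sum over the entries of $H$. For any fixed matrix $Q$ with $m+1$ columns, we get
$$|\nabla(QH^\dagger)|^2\le2k\|Q(HH')^{-1}\|_F^2+2\|QH^\dagger\|_F^2\|H^\dagger\|_F^2 .$$
Since $m+1\le k$, it follows that
$$\|QH^\dagger\|_F^2+|\nabla(QH^\dagger)|^2\le C\|Q\|_F^2/k .\tag{S.10}$$
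Taking $Q=E_-$ bounds the contribution of $U$ by $C|g|^2/k$.

*The vector $b$.* Condition on $H$ with $s_{\min}(H)\ge\sqrt k/12$, and integrate over $Z$. By (S.10) with $Q=N_iE_-$, and then by (S.5),
$$\mathbb E\big[|b|^2+|\nabla b|^2\mid H\big]=\tfrac14|t|^2+\sum_i\big(2\|N_iU\|_F^2+|\nabla(N_iU)|^2\big)\le|t|^2+\frac{C\tau(g)}k .\tag{S.11}$$

*The component $W$.* Put $a=(X'X)^{-1}b$, and let $P_X$ be the projection onto the range of $X$. Then
$$\partial_\alpha W=(I-P_X)(\partial_\alpha X)a-X^\dagger(\partial_\alpha X)'W+X^\dagger\partial_\alpha b .$$
The definition of $X$ and (S.4) give
$$\sum_\alpha\|(\partial_\alpha X)a\|_F^2\le k\big(\|A(a)\|_F^2+\|N(a)\|_F^2\big)\le k|a|^2,$$
$$\sum_\alpha|(\partial_\alpha X)'W|^2\le\sum_i\big(\|A_iW\|_F^2+\|N_i'W\|_F^2\big)\le v\|W\|_F^2 .$$
On the support of $\chi$, we have $|a|\le C|b|/k$ and $\|W\|_F\le C|b|/\sqrt k$. Since $v\le k$,
$$\|W\|_F^2+|\nabla W|^2\le C(|b|^2+|\nabla b|^2)/k .$$
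Together with (S.11), this proves (S.9).

#### Step 4. A conditional Cramér–Rao inequality

Take $\phi$ to be an orthonormal basis of $\mathcal F\subset\mathcal F^+$, so that $\Gamma_0=2I$, and identify $\mathcal F$ with $\mathbb R^D$. Let $T^{(1)},T^{(2)}$ be the sums of $\phi$ over the two half-samples. Put $F=T^{(1)}-T^{(2)}$, and recall that $T=T^{(1)}+T^{(2)}$.

The average of $FF'/(2k)$ over all permutations of the $2k$ observations is the sample covariance matrix of $\phi$. By exchangeability,
$$\widetilde\Gamma=\mathbb E[FF'\mid T]/(2k).$$

Let $\chi_1,\chi_2$ be the cutoffs for the two halves. For $g\in\mathcal F$, consider the field $w_g=\chi_1\chi_2\,(u_g^{(1)},-u_g^{(2)})$ on the whole sample. By (S.8), the derivative of $T$ along $w_g$ is $0$, and the derivative of $F$ is $2\chi_1\chi_2\,g$. Apply (F2) to $\zeta(T)f'F$, with $\zeta$ an arbitrary smooth function of compact support. This gives
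$$\mathbb E[f'F\,\nabla^*w_g\mid T]=2\pi(T)\,f'g,\qquad\text{where }\pi(T)=\mathbb E[\chi_1\chi_2\mid T].$$
By bilinearity, this holds almost surely for all $f,g$ at once. The conditional Cauchy–Schwarz inequality yields
$$4\pi(T)^2(f'g)^2\le2k\,(f'\widetilde\Gamma f)\;\mathbb E[(\nabla^*w_g)^2\mid T].$$

Let $\Omega_0=\{\pi(T)\ge1/2\}$. By Markov's inequality, $\mathbb P(\Omega_0^c)\le C/k$. On $\Omega_0$, taking $g=f$ shows that $\widetilde\Gamma$ is positive definite. Maximizing over $f$ then gives
$$g'\widetilde\Gamma^{-1}g\le2k\,\mathbb E[(\nabla^*w_g)^2\mid T].$$
Now $\nabla^*w_g=\chi_2\nabla^*(\chi_1u_g^{(1)})-\chi_1\nabla^*(\chi_2u_g^{(2)})$. So (S.9) implies
$$0\preceq\mathbb E[1_{\Omega_0}\widetilde\Gamma^{-1}]\preceq C\big(I+k^{-1}\tau|_{\mathcal F}\big).$$
By (S.6), the right side has Frobenius norm at most $C(\sqrt D+d/k)\le C\sqrt D$. ∎

### S4. Proofs of Theorem 1, Corollary 1 and Theorem 4

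Choose $\phi$ so that $\Gamma=\Gamma_1+\Gamma_2=I$. Then $|\delta|^2=\rho$.

**Lemma 3.** *If $k\ge C_0\sqrt d$, there is an event $\Omega$, determined by blocks 1 and 2, on which $\bar\Gamma$ is invertible and $\delta'M^{-1}\delta\le2\rho$, and such that*
$$\mathbb P(\Omega^c)\le C/k,\qquad\mathbb E[1_\Omega\|M\|_F^2]\le CD .$$

*Proof.* Each $\delta'\widetilde\Gamma_{ib}\delta$ is a conditional expectation of a sample variance of $\delta'\phi$. By (F1), $\delta'\bar\Gamma\delta$ has mean $\rho$ and variance at most $C\rho^2/k$. Let $\Omega$ be the intersection of $\{\delta'\bar\Gamma\delta\le2\rho\}$ with the four events given by Theorem 2. Then $\mathbb P(\Omega^c)\le C/k$.

Since $\Gamma_1+\Gamma_2=I$, we have $\|M\|_F\le\sum_i\|M^{1/2}\Gamma_iM^{1/2}\|_F$. On $\Omega$, $M\preceq2\widetilde\Gamma_{ib}^{-1}$ for all $i,b$. Hence
$$\|M^{1/2}\Gamma_iM^{1/2}\|_F^2=\operatorname{tr}(M\Gamma_iM\Gamma_i)\le4\operatorname{tr}\big(\widetilde\Gamma_{i1}^{-1}\Gamma_i\widetilde\Gamma_{i2}^{-1}\Gamma_i\big).$$
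Blocks 1 and 2 of class $i$ are independent and identically distributed. The expectation of the right side on $\Omega$ is therefore at most four times the quantity bounded in Theorem 2. ∎

Lemma 3 allows $M$ to have a few large eigenvalues, and these could dominate the plain score $\delta'M\phi(x)$. The next proof shows that a suitable combination of the landmarks cancels them.

**Proof of Theorem 1.** Let $\eta=\sqrt d/n+1/\rho+D/(n\rho^2)$. We may assume that $\eta$ is below a small absolute constant. Then $k\ge C_0\sqrt d$ and $k\asymp n$. Put $\gamma=\eta^{-1/4}$, so that $1\le\gamma\le\rho/2$.

*The perceptron bound.* Condition on blocks 1–4, and fix $\alpha^*\in\mathbb R^{2k}$. Each update increases $|\alpha_l|^2$ by at most $|\psi(x_l)|^2$. It increases $\langle\alpha^*,\alpha_l\rangle$ by at least $1-|1-s_l\langle\alpha^*,\psi(x_l)\rangle|$. The number of updates is thus at most
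$$\sum_l\big|1-s_l\langle\alpha^*,\psi(x_l)\rangle\big|+|\alpha^*|\Big(\sum_l|\psi(x_l)|^2\Big)^{1/2}.$$
The pairs $(x_l,s_l)$ are independent copies of the test pair $(x,s)$. The conditional error of the rule is at most the expected number of updates divided by $2k$, and so is at most
$$\mathbb E\big|1-s\langle\alpha^*,\psi(x)\rangle\big|+|\alpha^*|\big(\mathbb E|\psi(x)|^2/2k\big)^{1/2}.\tag{S.12}$$
The vector $\alpha^*$ may depend on blocks 1–4 and on the true parameters.

*Truncating the spectrum.* Now condition only on blocks 1 and 2, and suppose that $\Omega$ occurs. Let $\lambda$ be the largest eigenvalue of $M$ for which $|1_{\{M\ge\lambda\}}\delta|^2\ge\gamma$. Then $|1_{\{M>\lambda\}}\delta|^2<\gamma$. Put
$$w=\min(M,\lambda)\,\delta,\qquad S=\delta'w,\qquad a=M^{-1}w-\delta .$$
We have $S\ge\lambda\gamma$ and $|w|^2\le\lambda S$. By the Cauchy–Schwarz inequality,
$$(\rho/2)^2\le|1_{\{M\le\lambda\}}\delta|^4\le S\,\delta'M^{-1}\delta\le2\rho S .$$
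The vector $-a$ is obtained from $1_{\{M>\lambda\}}\delta$ by shrinking its coordinates in an eigenbasis of $M$. Thus
$$|w|\le S/\sqrt\gamma,\qquad S\ge\rho/8,\qquad|a|^2\le\gamma .\tag{S.13}$$
Put $Q=S+\gamma\|M\|_F$. Since $M\delta=w-Ma$, with $|Ma|\le\sqrt\gamma\,\|M\|$ and $|\delta'Ma|\le\gamma\|M\|$, we also have
$$\max\{|M\delta|,\ \delta'M\delta,\ \|M\|_F\}\le Q .\tag{S.14}$$

*The comparison vector.* The $\xi_l$ are independent, with mean $\delta$ and covariance $I$. Let $\bar\xi$ and $\widehat\Gamma$ be their sample mean and sample covariance matrix. Define the coordinates of $\alpha^*$ by
$$\alpha^*(l)=\frac2S\Big(\frac1{2k}+\frac{a'(\xi_l-\bar\xi)}{2k-1}\Big).$$
Then $\mathbb E|\alpha^*|^2\le C\gamma/(kS^2)$, and
$$\sum_l\alpha^*(l)M\xi_l=\frac2S(w+Me),\qquad e=(\bar\xi-\delta)+(\widehat\Gamma-I)a .$$
By (F1) and (S.13), $\mathbb E\,ee'\preceq(C\gamma/k)I$.

Write $\phi(x)-\hat\nu=s\delta/2+\zeta$. The pair $(s,\zeta)$ is independent of block 3. Given $s$, the vector $\zeta$ has mean zero and covariance at most $2I$. We have
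$$s\langle\alpha^*,\psi(x)\rangle-1=S^{-1}\big(e'M\delta+2s\,w'\zeta+2s\,e'M\zeta\big).$$
By (S.13) and (S.14), its expected absolute value is at most $C(\gamma^{-1/2}+\sqrt{\gamma/k}\,Q/S)$. Moreover,
$$\mathbb E|\psi(x)|^2/2k\le C\big((\delta'M\delta)^2+|M\delta|^2+\|M\|_F^2\big)\le CQ^2 .$$

Average (S.12) over blocks 3 and 4, using the Cauchy–Schwarz inequality for its second term. On $\Omega$, the error given blocks 1 and 2 is at most
$$C\Big(\gamma^{-1/2}+\sqrt{\frac\gamma k}+\frac{\gamma^{3/2}\|M\|_F}{\rho\sqrt k}\Big).$$
Lemma 3 now gives
$$\operatorname{err}\le C\big(\eta+\gamma^{-1/2}+\gamma^{1/2}\eta^{1/2}+\gamma^{3/2}\eta^{1/2}\big)\le C\eta^{1/8}.\qquad∎$$

**Proof of Corollary 1.** The log-likelihood ratio $f=\log(dP_1/dP_2)$ belongs to $\mathcal F$, and $\mathbb E_1f-\mathbb E_2f=J$. Choose coordinates in which $P_1=N(0,I)$ and $P_2=N(b,\operatorname{diag}(\lambda_j))$. Then
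$$J=\frac12\sum_j\Big[\frac{(\lambda_j-1)^2}{\lambda_j}+b_j^2\Big(1+\frac1{\lambda_j}\Big)\Big],$$
$$\operatorname{Var}_1f+\operatorname{Var}_2f=\sum_j\Big[\frac{(\lambda_j-1)^2}{2\lambda_j}\Big(\lambda_j+\frac1{\lambda_j}\Big)+b_j^2\Big(\lambda_j+\frac1{\lambda_j^2}\Big)\Big]\le2\kappa J .$$
Thus $\rho\ge J/(2\kappa)$. By the Bretagnolle–Huber inequality, the Bayes error is at least $\frac14e^{-J/2}$. If it tends to zero, then $J\to\infty$, and Theorem 1 applies. ∎

**Proof of Theorem 4.** We may assume that $n\varepsilon^2/\sqrt D$ exceeds a large constant, so Lemma 3 applies. Given $M$, the statistic has mean $S_0=\delta'M\delta$ and variance
$$\frac{|M\delta|^2}k+\frac{\|M\|_F^2}{4k^2}\le\frac{\|M\|_FS_0}k+\frac{\|M\|_F^2}{4k^2}.$$
Under the null hypothesis, $S_0=0$.

Under the alternative, Pinsker's inequality gives $J\ge4\varepsilon^2$. The formula for $J$ above shows that (C.2) always holds with $\kappa=2+2J$. Hence $\rho\ge J/(4+4J)\ge\varepsilon^2/5$. On $\Omega$,
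$$S_0\ge\rho^2/(\delta'M^{-1}\delta)\ge\rho/2\ge\varepsilon^2/10 .$$

In both cases, Chebyshev's inequality and Lemma 3 bound the error probability by
$$C\Big(\frac1k+\frac{\sqrt D}{k\varepsilon^2}+\frac D{k^2\varepsilon^4}\Big)\le\frac{C\sqrt D}{n\varepsilon^2}.\qquad∎$$

### S5. Proof of Theorem 3

Let $m\ge0$ be the largest integer with $m(m+1)/2+1\le d$. Then $m<p$, and $m\ge\sqrt d$ when $d$ is large. Let $L$ be any $d$-dimensional space that contains $I$ and all symmetric matrices supported on the first $m$ coordinates.

It suffices to find a prior with two properties. First, it gives $\Theta(L,r)$ probability at least $0.9$. Second, the two joint laws of the training data and $x$, corresponding to the two labels of $x$, are within $0.1$ in total variation. Every rule then has average error at least $0.45$, so its supremum over $\Theta(L,r)$ is at least $0.35$.

For $c$ small, one of the following cases holds:

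- (a) $2n+1<m$;
- (b) $n\le3cp/r^2$;
- (c) $2n+1\ge m$ and $n\le3cd/r^2$.

Indeed, $n$ is at most $3c$ times one of $\sqrt d$, $p/r^2$ and $d/r^2$. If $1\le n\le3c\sqrt d$, then $d$ is large and (a) holds.

*Case (a).* Let $W$ be a standard normal $m\times(2n+1)$ matrix. Take $\Sigma_1=\Sigma_2=(I_m+t^2WW')\oplus I_{p-m}$, $\mu_1=0$ and $\mu_2=be_1$. Linear functions in (2.1) give
$$\rho\ge\tfrac12b^2e_1'\Sigma_1^{-1}e_1\ge\tfrac12b^2\operatorname{dist}(e_1,\operatorname{range}W)^2 .$$
The distance is almost surely positive. Fix $b$ so large that the right side exceeds $r$ with probability at least $0.9$.

The first $m$ coordinates of the $2n+1$ observations form a matrix equal to its mean plus $tWF+G$. Here $F$ and $G$ are independent standard normal matrices, and $F$ is square. Given $F$, the rows are independent normal vectors with covariance $I+t^2F'F$. Changing the label of $x$ shifts one entry by $b$. The conditional Kullback–Leibler divergence is therefore at most $b^2/(2+2t^2s_{\min}(F)^2)$. By dominated convergence, the total variation distance tends to zero as $t\to\infty$.

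*A calculation for cases (b) and (c).* Let $h\in\mathbb R^s$ have the same law in both classes, with $\mathbb Ehh'=I$ and $\mathbb E|h|^4\le3s^2$. Given $h$, let $z\sim N(0,I_q)$ in class 1 and $z\sim N(\beta h,I_q)$ in class 2. Give $\beta$ independent $N(0,\sigma^2)$ entries, where $\sigma^2=Kr/(qs)$. Fix the absolute constant $K$ so that $\|\beta\|_F^2\ge4r$ with probability at least $0.95$, for all $q$ and $s$.

Let $H$ be the $s\times n$ matrix of class 2 regressors. Under the posterior, the rows of $\beta$ are independent normal vectors with covariance $V=(\sigma^{-2}I+HH')^{-1}\preceq\sigma^2I$. The posterior mean $\hat\beta$ satisfies
$$\mathbb E\|\hat\beta\|_F^2=q\,\mathbb E\operatorname{tr}(\sigma^2I-V)\le q\sigma^4ns .$$
Given the training data and a new $h$, the law of $z$ is $N(\hat\beta h,(1+h'Vh)I_q)$ under label 2, and $N(0,I_q)$ under label 1. Since $u-\log(1+u)\le u^2/2$ for $u\ge0$, the divergence between the joint laws is at most
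$$\tfrac12\mathbb E|\hat\beta h|^2+\tfrac q4\mathbb E(h'Vh)^2\le qs\sigma^4(n+s)=\frac{K^2r^2(n+s)}{qs}.\tag{S.15}$$

*Case (b).* Take $s=1$, $h\equiv1$, $q=p$ and $x=z$. Then $\Sigma_1=\Sigma_2=I$ and $\rho\ge|\beta|^2/2$. The bound (S.15) is at most $6K^2c$.

*Case (c).* Take $q=s=\lfloor m/2\rfloor$ and $h\sim N(0,I_s)$. Let $(h,z)$ be the first $2s$ coordinates of $x$, and let the others be independent standard normal variables. Both precision matrices lie in $L$.

In this case $s\le n$. Also $d\ge1/(3c)$ is large, so $s^2\ge d/5$. The bound (S.15) is thus at most $30K^2c$.

Next, $r\le r^2\le3cd/n\le15cs$, and hence $\mathbb E\|\beta\|\le2\sigma\sqrt s\le2\sqrt{15Kc}$. For $c$ small, $\|\beta\|\le1$ with probability at least $0.95$. On that event, $f=z'\beta h$ has mean difference $\|\beta\|_F^2$, and
$$\operatorname{Var}_1f+\operatorname{Var}_2f=2\|\beta\|_F^2+2\|\beta'\beta\|_F^2\le4\|\beta\|_F^2 .$$
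So $\rho\ge\|\beta\|_F^2/4\ge r$ with probability at least $0.9$.

In cases (b) and (c), Pinsker's inequality makes the total variation distance at most $0.1$ once $c$ is small. This proves the theorem.

For Remark 5, note that $\kappa=1$ in cases (a) and (b), and that $\kappa\le4$ in case (c) when $\|\beta\|\le1$. Also, $J=b^2e_1'\Sigma_1^{-1}e_1$ in case (a), and $J=\|\beta\|_F^2$ in the other two cases. ∎
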